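# Degree Vectors Are Optimal on Every Sparse Graph: A Sharp Degree Threshold for One-Round Locally Private Graph Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally private graph neural networks (GNNs) collect one noisy report per user, reconstruct a graph, and train on it. The HPGR method of Xie et al. splits the privacy budget between randomized response and a noisy vector of neighbor counts per cluster. We determine when any one-round method can improve on such degree vectors, without assuming a random graph model. Let $d^*=\ln n/(2\epsilon\tanh(\epsilon/2))$. On every graph of maximum degree $n^{o(1)}$, nodes of degree at most $(1-\eta)d^*$ cannot be classified asymptotically better from all $n$ reports than each from its own report. This holds for all randomizers and all server models, even if the server knows the graph up to the names of its nodes. When the public data are cluster labels, the optimal accuracy is given by a linear program over degree vectors. The constant in $d^*$ is sharp: at degree $(1+\eta)d^*$ there are graphs on which degree vectors give accuracy $1/2$ and randomized response gives $1-o(1)$. For recovering edges, we show that randomized response matches any trusted curator with budget below $2\ln\cosh(\epsilon/2)$, on every family of graphs. This constant is also sharp.

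**Keywords:** Graph neural network · Local differential privacy · Instance optimality.

## 1 Introduction

A GNN classifies a node by gathering evidence from the graph around it. Under edge local differential privacy (LDP), the server sees only a randomized function of each user's contact list. Recent methods rebuild the graph from these reports with increasingly informative priors [13, 21]. HPGR [19] also changes the query: besides perturbing her adjacency bits, each user reports how many contacts she has in each public cluster. Its analysis bounds the errors in edge counts and cluster connections. It leaves open whether another query would classify nodes better, and which of its two queries deserves the budget.

Take a user of a messaging service who has five contacts. The server holds her report, and it also holds theirs. Those contacts may belong to a tight community that the server has recovered perfectly. The purpose of reconstruction is to bring such evidence to bear on her label. We show that this is impossible in one round until her degree reaches

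$$d^*=\frac{\ln n}{2\kappa},\qquad \kappa=\epsilon\tanh(\epsilon/2).\tag{1}$$

The intuition is that each of her edges is reported by two endpoints, and each report reveals at most $\kappa$ nats about it. Locating her in the graph takes $\ln n$ nats. With less information, she fits polynomially many locations, and their evidence averages out. Our contributions are as follows.

- We prove that below $d^*$, on every graph without very large hubs, each one-round protocol is matched by one in which every user classifies herself, with the same budget (Theorem 1).
- For public cluster labels we identify the optimal accuracy. One fixed query, the degree vector with discrete Laplace noise, attains it on all these graphs with an additive constant in the budget (Theorem 2).
- We show that $d^*$ is sharp, including its constant (Theorem 3).
- We show that randomized response has its own optimality property, for edge reconstruction (Theorem 4).

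## 2 Preliminary

### 2.1 Problem statement

A *template* is an arbitrary undirected graph $G$ on a set $V$ of $n$ *positions*, together with arbitrary *types* $t:V\to[c]$. The class $y(p)$ of a position is a function of its type. Types can also record a pseudo label or membership in the training set. We write $\Gamma(p)$ for the neighbors of $p$ and $\Delta$ for the maximum degree.

Each position $p$ independently receives a feature with law $\nu_{t(p)}$, on any measurable space. The feature of a training node may include its class. A uniformly random bijection $\sigma:V\to[n]$ gives the positions their *names*. For methods that treat names symmetrically, random naming is no restriction.

The table $\Phi=(\phi_i)_{i\in[n]}$ of features, indexed by name, is public. User $\sigma(p)$ privately holds the list $\sigma(\Gamma(p))$.

**Definition 1 ($\epsilon$-edge LDP [18]).** A randomizer $M$ is $\epsilon$-edge LDP if $M(z\mid L)\le e^{\epsilon}M(z\mid L')$ for every output $z$ and all lists $L,L'$ that differ by adding or removing one name.

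We take output sets to be finite. This loses nothing: the likelihood vectors $(M(z\mid L))_L$ lie in a polyhedral cone, so every such randomizer is a post-processing of one with a single output per extreme ray.

In a *one-round protocol*, each user $i$ independently sends a report drawn from an $\epsilon$-edge LDP randomizer $M_i$. The server then assigns a class to every name. Both the randomizers and the server may depend on $\Phi$, on public coins, and on the entire template, and their computation is unrestricted. Blink [21], DPRR [13] and HPGR, followed by any GNN, are of this form.

The *accuracy* on a set $T\subseteq V$ is the expected fraction of $p\in T$ for which the name $\sigma(p)$ is assigned the class $y(p)$. With $n_t$ the number of positions of type $t$, put

$$B=\max\{\Delta+1,\ n/|T|,\ n/\min_t n_t\}.$$

### 2.2 One-hop protocols and degree vectors

A protocol is *one-hop* if each user's report is a class, and the server simply outputs it.

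We speak of *public labels* when the feature of $p$ is a label $x(p)\in[c]$ determined by $t(p)$. This is the setting of the hard query in [19]. The *degree vector* $D(p)\in\mathbb Z_{\ge0}^c$ then counts the neighbors of $p$ with each label.

**Definition 2.** An *$\epsilon$-private rule* is a conditional distribution $\psi(y\mid x,D)$ whose values change by a factor of at most $e^{\epsilon}$ when $D$ changes by a unit vector. Let

$$\mathrm{DV}(\epsilon)=\max_\psi\ \frac1{|T|}\sum_{p\in T}\psi\big(y(p)\mid x(p),D(p)\big).\tag{2}$$

After clipping coordinates at $\Delta$, this is a finite linear program. It depends on the graph only through the histogram of the triples $(y(p),x(p),D(p))$.

## 3 Methods

### 3.1 Optimal collection below the threshold

Let $\psi$ solve (2), and let each user send one sample from $\psi(\cdot\mid x,D)$, evaluated at her own label and degree vector. One edge changes $D$ by a unit vector, so this is an $\epsilon$-edge LDP one-hop protocol with accuracy $\mathrm{DV}(\epsilon)$. It reconstructs nothing. Our main theorem says that it cannot be improved.

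**Theorem 1.** Fix $c$ and $\eta\in(0,1)$, and let $n\ge n_0(c,\eta)$. Take any $\epsilon>0$, any template, any feature laws and any set $T$ such that $B\le n^{\eta/(40c)}$ and every position in $T$ has degree at most $(1-\eta)d^*$. Then for every one-round $\epsilon$-edge LDP protocol:

(a) its accuracy on $T$ exceeds that of some one-hop $\epsilon$-edge LDP protocol by at most $3n^{-\eta^2/200}$;

(b) with public labels, its accuracy on $T$ is at most $\mathrm{DV}(\epsilon)+3n^{-\eta^2/200}$.

Only the nodes being classified need small degree. Their neighbors may have polynomially large degree, and the graph may contain any pattern of triangles and communities. The class $y$ is also arbitrary. For example, it may be the prediction of a deep GNN run on the true graph and public labels. The proof is in Section 4.

### 3.2 One query for all graphs

The optimal rule depends on the histogram in (2), but the query need not. Let each user send $D+\xi$, where the coordinates of $\xi$ are independent integers with $\Pr(\xi_a=z)\propto e^{-\epsilon'|z|}$. This is the degree vector query of HPGR with discrete noise, and it is $\epsilon'$-edge LDP.

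**Theorem 2.** If $\epsilon'=\epsilon+\ln(3c)$, every $\epsilon$-private rule is exactly a post-processing of $(x,D+\xi)$, so the server can attain $\mathrm{DV}(\epsilon)$. For any $\epsilon'$, it can attain at least $(1-c\epsilon/\epsilon')\mathrm{DV}(\epsilon)$.

*Proof.* Extend $\psi$ to $\mathbb Z^c$ by taking positive parts of coordinates, and put $u=e^{-\epsilon'}$. The operator

$$(H_af)(D)=\frac{(1+u^2)f(D)-uf(D+e_a)-uf(D-e_a)}{(1-u)^2}$$

fixes constants and inverts convolution with the law of $\xi_a$. Hence $\tilde\psi=H_1\cdots H_c\psi$ sums to one over $y$, and $\mathbb E\,\tilde\psi(y\mid x,D+\xi)=\psi(y\mid x,D)$.

It remains to check that $\tilde\psi\ge0$. In the expansion of $(1-u)^{2c}\tilde\psi$, the unshifted term is $(1+u^2)^c\psi$. The other terms have total absolute value at most $[(1+u^2+2ue^{\epsilon})^c-(1+u^2)^c]\psi$. This is at most the unshifted term, because $(1+\frac{2}{3c})^c<2$.

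For the second claim, apply $\psi$ directly to $D+\xi$. We have $\psi(y\mid x,D+\xi)\ge(1-\epsilon\|\xi\|_1)\psi(y\mid x,D)$ and $\mathbb E|\xi_a|=1/\sinh\epsilon'\le1/\epsilon'$. ∎

## 4 Utility analysis

We prove Theorem 1 from three lemmas. The first bounds what a report reveals about the names in a list. The second shows that weakly correlated records are useless once their pairing is hidden. The third lets us treat names as independent.

### 4.1 Leakage analysis

For $\lambda>0$ let $C_\lambda=\cosh((\lambda+\frac12)\epsilon)/\cosh(\epsilon/2)$. Convexity of $\ln\cosh$ and concavity of $\tanh$ on $[0,\infty)$ give

$$\ln C_\lambda\le\lambda\epsilon\tanh((\lambda+\tfrac12)\epsilon)\le\lambda(1+2\lambda)\kappa.\tag{3}$$

**Lemma 1.** (i) If two distributions satisfy $e^{-\epsilon}\le P/P'\le e^{\epsilon}$, then $\mathbb E_P(P/P')^\lambda\le C_\lambda$.

(ii) Let $M(z\mid w_1,\dots,w_m)$ be a randomizer whose inputs may be blank. Suppose that blanking one input changes each output probability by a factor in $[e^{-\epsilon},e^{\epsilon}]$. If $W_1,\dots,W_m$ are independent and $Z\sim M(\cdot\mid W)$, then there is a distribution $Q$ with

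$$\mathbb E\left(\frac{M(Z\mid W)}{Q(Z)}\right)^{\lambda}\le C_\lambda^m .$$

*Proof.* Put $q=1+\lambda$. On $[e^{-\epsilon},e^{\epsilon}]$, the function $u^q$ lies below its chord. The chord has value $C_\lambda$ at $u=1$ and slope $\sinh(q\epsilon)/\sinh\epsilon$, so

$$u^q\le C_\lambda\big(1+\gamma(u-1)\big),\qquad \gamma=\frac12\left(1+\frac{\tanh((\lambda+\frac12)\epsilon)}{\tanh(\epsilon/2)}\right)\in[1,q].\tag{4}$$

Taking $u=P/P'$ and averaging under $P'$ proves (i).

For (ii), let $F$ be a random variable with $F/f_0\in[e^{-\epsilon},e^{\epsilon}]$ for a constant $f_0>0$. By (4) and Bernoulli's inequality, $\mathbb EF^q\le C_\lambda f_0^{q-\gamma}(\mathbb EF)^\gamma$. With $\theta=\gamma/q$, the weighted AM–GM inequality gives

$$\|F\|_q\le C_\lambda^{1/q}\big(\theta\,\mathbb EF+(1-\theta)f_0\big).\tag{5}$$

Define $\Sigma(M)=\sum_z\|M(z\mid W)\|_q$, with the norm taken over $W$. Writing $\bot$ for a blank, let

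$$M'(z\mid w_{<m})=\theta\,\mathbb E\,M(z\mid w_{<m},W_m)+(1-\theta)M(z\mid w_{<m},\bot).$$

This is a randomizer on $m-1$ inputs that satisfies the same hypothesis. Applying (5) in the last input gives $\Sigma(M)\le C_\lambda^{1/q}\Sigma(M')$. With no inputs $\Sigma=1$, so by induction $\Sigma(M)\le C_\lambda^{m/q}$. For $Q(z)=\|M(z\mid W)\|_q/\Sigma(M)$, the expectation in (ii) equals $\Sigma(M)^q$. ∎

Thus a randomizer that mixes its $m$ inputs in any way obeys the same bound as $m$ separate randomized responses. This is the source of the exact constant in (1).

### 4.2 Linkage analysis

**Lemma 2.** Let $(Y,X,U)$ be finitely valued, and put

$$S=(Y,X),\qquad a=\max_f\Pr(f(X)=Y),\qquad g(s,u)=\frac{P(s,u)}{P(s)P(u)}.$$

Suppose $\Pr(g(S,U)>K)\le\beta$ for some $K\ge1$. Draw $N$ independent copies. A randomized decoder sees $U_1,\dots,U_N$ in order and $X_1,\dots,X_N$ in a uniformly random order, and guesses the $Y$ belonging to each $X$. Then for $\delta\in(0,1]$,

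$$\Pr\big(\text{at least }(a+\delta)N\text{ guesses are correct}\big)\le(eN)^{K/2}e^{-(\delta^2-8\beta)N}.$$

*Proof.* Let $g'=g\,\mathbf 1[g\le K]$. Split the event according to the set $J$ of indices with $g(S_j,U_j)>K$, and fix the values of those copies. For a given $J$, these values have total mass at most $\beta^{|J|}$. Let $I$ be the complement of $J$.

Let $\varphi(S_I,U_I)$ be the probability, over the shuffle and the decoder's coins, that at least $(a+\delta)N-|J|$ guesses in $I$ are correct. It is symmetric in the entries of $S_I$. Let $\mathbb E_0$ denote expectation when all the $S_j$ and $U_j$, $j\in I$, are independent with their marginal laws. The contribution of the copies in $I$ is at most

$$\mathbb E_0\Big[\varphi\prod_{j\in I}g'(S_j,U_j)\Big]=\mathbb E_0[\varphi\mathcal L]\le\sqrt{\mathbb E_0\varphi\cdot\mathbb E_0\mathcal L^2},\tag{6}$$

where $\mathcal L=\mathbb E_\pi\prod_{j\in I}g'(S_{\pi(j)},U_j)$ and $\pi$ is a uniform permutation of $I$.

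*The second moment.* Consider the kernel $H(s,s')=\mathbb E_U[g'(s,U)g'(s',U)]$ as an operator on $L^2(P_S)$. It is positive semidefinite and entrywise nonnegative, and its rows integrate to at most one. Its eigenvalues therefore lie in $[0,1]$. Its trace is $\mathbb E_0\,g'^2\le K$, so $\operatorname{tr}H^k\le K$ for every $k\ge1$. Integrating out the $U_j$ and factoring over the cycles of $\pi$ gives

$$\mathbb E_0\mathcal L^2=\mathbb E_\pi\prod_{\text{cycles }O}\operatorname{tr}H^{|O|}\le\mathbb E_\pi K^{\#\text{cycles}}=\prod_{j=1}^{|I|}\Big(1+\frac{K-1}{j}\Big)\le(eN)^K .$$

*The decoupled success probability.* Under $\mathbb E_0$, condition on the $X_j$, the $U_j$, the shuffle and the coins. The $Y_j$ are then independent, and guess $j$ is correct with probability at most $\max_yP(y\mid X_j)$. These bounds are independent with mean $a$. So the number of correct guesses in $I$ is stochastically dominated by $\mathrm{Bin}(N,a)$. Hoeffding's moment bound with parameter $4\delta$ gives $\mathbb E_0\varphi\le e^{-2\delta^2N+4\delta|J|}$.

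Summing (6) over $J$ yields $(eN)^{K/2}e^{-\delta^2N}(1+\beta e^{2\delta})^N$, and $e^{2\delta}<8$. ∎

### 4.3 Sampling analysis

The randomizers may depend on the whole table $\Phi$, for instance through a trained MLP. We must therefore condition on it.

Put $\omega_t=n_t/n$ and $\bar\nu=\sum_t\omega_t\nu_t$. Choose densities $h_t=d\nu_t/d\bar\nu$ with $\sum_t\omega_th_t=1$, so that $h_t\le B$. Define

$$s_t=\frac1n\sum_ih_t(\phi_i),\qquad \mu_t(i)=\frac{h_t(\phi_i)}{ns_t}.$$

Almost surely, each $\mu_t$ is a distribution on names. With public labels, it is uniform on the names carrying the label of type $t$.

**Lemma 3.** With probability at least $1-1/n-cB/\sqrt n$, the table $\Phi$ is *good* in the following sense. For all $m\le n/2$, all distinct positions $q_1,\dots,q_m$ and all names $i_1,\dots,i_m$,

$$\Pr\big(\sigma(q_l)=i_l\ \forall l\mid\Phi\big)\le(n+1)^{c+1}\exp\Big(\frac{3Bm^2}{n}+\frac m{n^{1/4}}\Big)\prod_l\mu_{t(q_l)}(i_l).$$

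*Proof.* Let $F$ be the density of $\Phi$ with respect to $\bar\nu^{\otimes n}$. Then $\Pr(F(\Phi)<1/n)\le1/n$. Written as a sum over positions, $s_t$ has independent terms, mean one and variance at most $B/n$. So with the stated probability, $F(\Phi)\ge1/n$ and every $s_t\le1+n^{-1/4}$.

For distinct names, the conditional probability equals

$$\frac{(n-m)!}{n!}\cdot\frac{F'}{F(\Phi)}\prod_lh_{t(q_l)}(\phi_{i_l}).$$

Here $F'$ is the average of $\prod_ih_{t_i}(\phi_i)$ over all assignments of the remaining types to the remaining names.

Expanding $\prod_i\sum_t\omega_th_t(\phi_i)=1$ over the remaining names shows that $F'\le1/\rho$, where $\rho$ is the probability that $n-m$ draws from $\omega$ produce exactly the remaining type counts. Let $\omega'$ be the proportions of those counts, and let $m_t$ count the $q_l$ of type $t$. The method of types gives $\rho\ge(n+1)^{-c}e^{-(n-m)\mathrm{KL}(\omega'\|\omega)}$. Bounding KL divergence by $\chi^2$ divergence,

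$$(n-m)\mathrm{KL}(\omega'\|\omega)\le\sum_t\frac{(m\omega_t-m_t)^2}{(n-m)\omega_t}\le\frac{2Bm^2}{n}.$$

Finally, use $(n-m)!/n!\le n^{-m}e^{m^2/n}$ and $h_t(\phi_i)/n=s_t\mu_t(i)$. ∎

### 4.4 Accuracy analysis

*Proof of Theorem 1.* Fix the public coins and a good table $\Phi$. The randomizers $M_i$ are now fixed. Set

$$\lambda=\eta/8,\quad N=\lceil n^{1-\eta/4}\rceil,\quad K=n^{1-\eta/2},\quad\delta=n^{-\eta^2/200},\quad\zeta=NB^5/n\le2n^{-\eta/8}.$$

Suppose we are given a position $p$, names $w_q$ on its ball of radius two, and reports $Z_q$ for $q\in\{p\}\cup\Gamma(p)$. We form the *record*

$$Y=y(p),\qquad X=(w_p,Z_p),\qquad U=\big(p,\ (w_q)_{q\ne p},\ (Z_q)_{q\in\Gamma(p)}\big).$$

Thus $X$ describes a user, and $U$ describes the place in the graph where she belongs.

**Step 1: real and ideal records.** In the *real* experiment we run the protocol. Independently, we choose $p_1,\dots,p_N$ in turn, each uniformly among the positions of $T$ at distance at least five from the earlier ones, and we form their records. Each choice excludes at most $NB^4\le\zeta|T|$ positions. So each $p_j$ is within total variation $\zeta$ of uniform on $T$. The balls of radius two are disjoint and contain at most $NB^2\le n/2$ positions in total.

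In the *ideal* experiment the $N$ records are independent. For each record, $p$ is uniform on $T$, and the names $w_q\sim\mu_{t(q)}$ are independent. Each report is drawn from $M_{w_q}(\cdot\mid L_q)$, where

$$L_q=\{w_r:r\in\Gamma(q)\}\setminus\{w_q\}.$$

Names may now coincide, but omitting one draw still changes a list by at most one element.

The choice of positions contributes a likelihood ratio of at most $(1-\zeta)^{-N}$. Lemma 3 bounds the ratio for the names. Given positions and distinct names, the reports have the same law in both experiments. Hence, for large $n$, the laws of the $N$ records satisfy

$$P_{\rm real}\le\exp\big(12n^{-\eta/8}N\big)\,P_{\rm ideal}.\tag{7}$$

**Step 2: an ideal record is weakly linked.** The *profile* of $p$ consists of $t(p)$ and the vector $\tau(p)$ counting its neighbors of each type. The number $\ell$ of profiles in $T$ is at most $cB^c\le n^{\eta/16}$.

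For each name $i$ and vector $\tau$, apply Lemma 1(ii) to $M_i$, with $\tau_t$ independent draws from each $\mu_t$. Call the resulting distribution $Q_{i,\tau}$. For $q\in\Gamma(p)$, let $L_q^-$ be the list formed without the draw $w_p$. Define

$$R=\frac{M_{w_p}(Z_p\mid L_p)}{Q_{w_p,\tau(p)}(Z_p)}\prod_{q\in\Gamma(p)}\frac{M_{w_q}(Z_q\mid L_q)}{M_{w_q}(Z_q\mid L_q^-)} .$$

Given $p$ and all the names, the reports are independent. Apply Lemma 1(i) to each factor of the product, and then Lemma 1(ii) to the first factor. This gives $\mathbb E[R^\lambda\mid p]\le C_\lambda^{2\deg p}$. Since $2\kappa\deg p\le(1-\eta)\ln n$, inequality (3) gives $\mathbb ER^\lambda\le n^{\lambda(1-3\eta/4)}$. By Markov's inequality,

$$\Pr\big(R>n^{1-5\eta/8}\big)\le n^{-\eta^2/64}.\tag{8}$$

We now define two reference laws. Let $Q_1$ be the law of $S=(Y,X)$ obtained by choosing a uniform profile $(t,\tau)$, taking the class of $t$, and drawing $i\sim\mu_t$ and a report from $Q_{i,\tau}$. Let $Q_2$ be the law of $U$ when the neighbors report on the lists $L_q^-$. Keeping only the true profile in the mixture $Q_1$ gives $P(S,U)\le\ell R\,Q_1(S)Q_2(U)$. Therefore

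$$g(S,U)\le\ell R\cdot\frac{Q_1(S)}{P(S)}\cdot\frac{Q_2(U)}{P(U)} .$$

Each of the last two ratios has mean at most one, so it exceeds $n^{\eta/32}$ with probability at most $n^{-\eta/32}$. Together with (8),

$$\Pr\big(g(S,U)>K\big)\le\beta:=3n^{-\eta^2/64}.\tag{9}$$

**Step 3: the server is a decoder in the sense of Lemma 2.** From the real $U_j$ in order and the real $X_j$ shuffled, we can generate the server's whole view as follows.

First assign the unused names to the positions outside the balls, with probability proportional to $\prod_qh_{t(q)}(\phi_{\sigma(q)})$. This is their true conditional law. It depends on the names of $p_1,\dots,p_N$ only as a set.

Next generate the missing reports. A position whose report is not in any record is neither equal nor adjacent to any $p_j$. Its name and list are therefore now known, and we run its randomizer.

Finally, run the server and read off its answers at the names in the $X_j$. No step uses the pairing between the $X_j$ and the $U_j$. On inputs that cannot occur in the real experiment, answer arbitrarily.

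**Step 4: conclusion.** Let $f$ be the best predictor of $Y$ from $X$ in an ideal record, and let $a$ be its accuracy. By Lemma 2, (7) and (9), the real probability that the server is right on at least $(a+\delta)N$ sampled positions is at most

$$\exp\Big(N\big[12n^{-\eta/8}+n^{-\eta/4}\ln(eN)+8\beta-\delta^2\big]\Big)\le e^{-\delta^2N/2}.$$

So its accuracy given $\Phi$ is at most $a+\delta+\zeta+e^{-\delta^2N/2}$.

Consider the one-hop protocol in which user $i$ runs $M_i$, obtains $z$, and sends $f(i,z)$. By Hoeffding's inequality and (7), it is right on at least $(a-\delta)N$ sampled positions, except with probability $e^{-\delta^2N/2}$. Its accuracy given $\Phi$ is thus at least $a-\delta-\zeta-e^{-\delta^2N/2}$.

The two accuracies differ by at most $2\delta+o(\delta)$, and bad tables have probability $o(\delta)$. Averaging over $\Phi$ and the public coins proves (a).

For (b), define a rule $\psi(\cdot\mid x,D)$ as follows. Draw a uniform name $i$ with label $x$. For each label $x'$ in use, draw $D_{x'}$ independent uniform names with that label. Run $M_i$ on the resulting list and apply $f$. Raising a coordinate of $D$ by one adds at most one name to the list, so $\psi$ is $\epsilon$-private. Its value in (2) is exactly $a$. Hence $a\le\mathrm{DV}(\epsilon)$. ∎

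## 5 Comparison with randomized response

Under randomized response (RR), each user flips every bit of her adjacency vector with probability $1/(1+e^{\epsilon})$. The server thus receives two bits for each pair. Put

$$b=2\ln\cosh(\epsilon/2).$$

Concavity of $\tanh$ gives $b\ge\kappa/2$. The Bhattacharyya coefficient between the laws of the two bits on an edge and on a non-edge is $e^{-b}$. By the Chernoff bound, at least half of the bits on $m$ given pairs are flipped with probability at most $e^{-bm}$.

### 5.1 Sharpness of the threshold

**Theorem 3.** Fix $\eta\in(0,1)$. Let $\epsilon=\epsilon(n)$, and let $d$ be an integer with $(1+\eta)d^*\le d\le n^{o(1)}$. There is a template with two classes, public labels, $c=8$ and $B=O(d)$, in which every edge joins nodes of the same class, with the following property. On a set $T$ of $(\frac12-o(1))n$ nodes of degree $d$, we have $\mathrm{DV}(\epsilon)=1/2$, while RR attains accuracy $1-o(1)$.

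*Proof.* Let $s=100d$. A community has a *core*, which is a clique on $s$ nodes: $d$ anchors, one seed, and fillers. It also has $s$ test nodes, each adjacent to exactly the $d$ anchors. All nodes of a community share a class. Take equally many communities of each class, and pad with fewer than $4s$ isolated fillers.

The type of a node is its role and class. Its public label shows its role, and for a seed also its class. Let $T$ be the set of test nodes. They all have the same label and degree vector, so $\mathrm{DV}(\epsilon)=1/2$.

*Recovering the cores.* Accept a set of $s$ core names if, across each of its nontrivial bipartitions, more than half of the reported bits are ones. Note that $bs\ge25\ln n$.

In a true core, a bipartition with smaller side $j$ has at least $js/2$ crossing pairs, so it fails with probability at most $n^{-12j}$. There are at most $n^{2j}$ such bipartitions over all cores. So all true cores are accepted with high probability.

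Now take a set whose largest intersection with a core has size $s-j$, where $j\ge1$. There are at most $n^{3j}$ such sets. Each has a bipartition with at least $3js/16$ crossing pairs and no crossing edge. Indeed, if $j\le3s/4$, split off the largest intersection. Otherwise, collect whole intersections until their total size lies in $[s/4,s/2]$. The set is thus accepted with probability at most $n^{-4j}$. A union bound shows that, with high probability, only true cores are accepted. The seeds then reveal their classes.

*Attaching the test nodes.* For a test node and a true core, let $\Lambda$ be $\epsilon$ times the number of ones minus the number of zeros among the $2d$ bits between that node and the core's anchors.

For a wrong core, $\mathbb Ee^{\Lambda}=1$. So all wrong cores have $\Lambda<(1+\eta/2)\ln n$, except with probability $n^{-\eta/2}$. For the right core, $\mathbb E\Lambda=2d\kappa\ge(1+\eta)\ln n$, and

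$$\frac{\operatorname{Var}\Lambda}{(\mathbb E\Lambda)^2}=\frac1{2d\sinh^2(\epsilon/2)}\le\frac1{d\kappa}\to0 .$$

By Chebyshev's inequality, the right core has the largest $\Lambda$ with probability $1-o(1)$. ∎

When $d\le(1-\eta)d^*$ and $d\le n^{o(1)}$, Theorem 1 applies to the same construction. On these perfectly homophilous graphs, the optimal one-round accuracy therefore jumps from $1/2$ to $1$ at $d^*$.

### 5.2 Edge reconstruction

For recovering edges, a prior can be applied entirely at the server. Write $|A-A'|$ for the number of pairs on which two graphs differ. A *curator with budget $\epsilon_0$* sees the whole graph and is $\epsilon_0$-differentially private with respect to changing one pair.

**Theorem 4.** Let $\mathcal C$ be any family of graphs on $[n]$. Suppose that a curator with budget $\epsilon_0<b$ reconstructs each $A\in\mathcal C$ to within distance $r$ with probability at least $1/2$. Then some decoder $\hat A$ of the RR reports satisfies, for every $A\in\mathcal C$ and $\beta\in(0,1)$,

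$$\Pr\left(|\hat A-A|\ge\frac{2\epsilon r+\ln(2/\beta)}{b-\epsilon_0}\right)\le\beta .$$

Conversely, fix $\epsilon$ and $\epsilon_0>b$. There are families on which such a curator achieves $r=0$, while every one-round $\epsilon$-edge LDP protocol errs on $n^{\Omega(1)}$ pairs with high probability, for some member of the family.

*Proof.* Let $\mathcal N\subseteq\mathcal C$ be a maximal set with pairwise distances greater than $2r$. The balls of radius $r$ around its members are disjoint, so group privacy gives $\sum_{A'\in\mathcal N}e^{-\epsilon_0|A-A'|}\le2$.

Let $\hat A$ maximize the RR likelihood over $\mathcal N$. Some member of $\mathcal N$ is within $2r$ of $A$, so the likelihood of $\hat A$ is at least $e^{-4\epsilon r}$ times that of $A$. Markov's inequality for the square root of the likelihood ratio gives $\Pr(\hat A=A')\le e^{2\epsilon r-b|A-A'|}$. Summing over $A'$ at distance at least $k$ gives $2e^{2\epsilon r-(b-\epsilon_0)k}$, which proves the first claim.

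For the converse, choose $\gamma\in(b,\epsilon_0)$ and let $k\to\infty$. Split a perfect matching on $n=2km$ nodes into $m=\lceil e^{\gamma k}\rceil$ blocks of $k$ pairs. Let $\mathcal C$ consist of all unions of blocks.

On any input $A$, the curator outputs each $A'\in\mathcal C$ with probability $\frac12e^{-\epsilon_0|A-A'|}$, and otherwise reports failure. These probabilities sum to some $u\le\frac12(1+e^{-\epsilon_0k})^m=\frac12+o(1)$. The failure output is also private, because $1-e^{-\epsilon_0}u\le e^{\epsilon_0}(1-u)$ whenever $u\le e^{\epsilon_0}/(1+e^{\epsilon_0})$. So the curator achieves $r=0$.

In a local protocol on $\mathcal C$, each user has only two possible lists. Her report is therefore a post-processing of one RR bit [15]. Under the uniform prior, the blocks and their RR bits are independent, and the Bayes error for one block is $e^{-bk+o(k)}$ by Cramér's theorem. With high probability, at least $e^{(\gamma-b)k-o(k)}=n^{\Omega(1)}$ blocks are thus decided wrongly. ∎

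## 6 Related work

**Locally private graph learning.** Degree vectors with respect to a partition go back to LDPGen [18]. They are combined with RR in [19, 20], building on the Bayesian estimator of Blink [21]. Spectral clustering after RR is analyzed for block models in [12]. These works study particular mechanisms. Lower bounds against all edge LDP protocols are known for subgraph counts [3, 6, 14], where they concern the worst graph in a class. Theorem 1 instead gives the optimal classification accuracy on each graph. We know of no earlier result of this kind.

**Related techniques.** For independent observations, the near-optimality of rules that look at one observation at a time is classical in compound decision theory [10], and was sharpened by Han and Niles-Weed [9]. Our reports are dependent through shared edges and neighbors, and Theorem 3 shows that this dependence can defeat such rules.

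Comparing mutual information with $\ln n$ is the basis of database alignment [4]; see also [17] for de-anonymization under LDP. The cycle expansion in Lemma 2 is a standard device for detecting correlated databases [7].

Lemma 1(i) is known [2]. Lemma 1(ii) is a max-information bound in the spirit of [5], with the exact constant that our threshold requires.

For a single count, discrete Laplace noise is universally optimal [8], while no mechanism is universally optimal for histograms [1]. Theorem 2 extends the one-dimensional inversion at an additive cost in the budget. Theorem 4 combines the packing argument [11] with estimation by pairwise tests [16].

## 7 Conclusion

The two queries of HPGR serve different purposes. For classifying nodes of degree below $d^*$ from public labels, private degree vectors are optimal on every graph without very large hubs, and reconstruction adds nothing asymptotically. Randomized response can be decisive just above $d^*$, and it competes with a trusted curator for edge recovery on every graph family.

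Theorem 1 assumes one round, pure privacy, and features that are independent given finitely many types. Its error term decays slowly, so it makes no numerical claim about current benchmarks. The example in Theorem 3 uses neighbors of degree up to $200d$. The exact constant for graphs in which all degrees are at most $d$ remains open.

## References

1. Brenner, H., Nissim, K.: Impossibility of differentially private universally optimal mechanisms. In: FOCS (2010)
2. Bun, M., Steinke, T.: Concentrated differential privacy: Simplifications, extensions, and lower bounds. In: TCC (2016)
3. Chen, X., Peng, P.: The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038 (2026)
4. Cullina, D., Mittal, P., Kiyavash, N.: Fundamental limits of database alignment. In: ISIT (2018)
5. Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A.: Generalization in adaptive data analysis and holdout reuse. In: NeurIPS (2015)
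6. Eden, T., Liu, Q.C., Raskhodnikova, S., Smith, A.: Triangle counting with local edge differential privacy. In: ICALP (2023)
7. Elimelech, D., Huleihel, W.: Phase transitions in the detection of correlated databases. In: ICML (2023)
8. Ghosh, A., Roughgarden, T., Sundararajan, M.: Universally utility-maximizing privacy mechanisms. In: STOC (2009)
9. Han, Y., Niles-Weed, J.: Approximate independence of permutation mixtures. arXiv:2408.09341 (2024)
10. Hannan, J.F., Robbins, H.: Asymptotic solutions of the compound decision problem for two completely specified distributions. Ann. Math. Statist. (1955)
11. Hardt, M., Talwar, K.: On the geometry of differential privacy. In: STOC (2010)
12. Hehir, J., Slavković, A., Niu, X.: Consistent spectral clustering of network block models under local differential privacy. arXiv:2105.12615 (2021)
13. Hidano, S., Murakami, T.: Degree-preserving randomized response for graph neural networks under local differential privacy. arXiv:2202.10209 (2022)
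14. Imola, J., Murakami, T., Chaudhuri, K.: Locally differentially private analysis of graph statistics. In: USENIX Security (2021)
15. Kairouz, P., Oh, S., Viswanath, P.: The composition theorem for differential privacy. In: ICML (2015)
16. Le Cam, L.: Convergence of estimates under dimensionality restrictions. Ann. Statist. (1973)
17. Liu, Z., Li, A.: Cross-silo de-anonymization under local differential privacy: Threat model, phase transition, and coordination necessity. arXiv:2606.16763 (2026)
18. Qin, Z., Yu, T., Yang, Y., Khalil, I., Xiao, X., Ren, K.: Generating synthetic decentralized social graphs with local differential privacy. In: CCS (2017)
19. Xie, Y., Ding, J., Xue, P., Ding, X., Han, H., Fu, L., Wang, X.: Leveraging homophily under local differential privacy for effective graph neural networks
20. Zhang, G., Cheng, X., Pan, J., Lin, Z., He, Z.: Locally differentially private graph learning on decentralized social graph. Knowledge-Based Systems (2024)
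21. Zhu, X., Tan, V.Y., Xiao, X.: Blink: Link local differential privacy in graph neural networks via Bayesian estimation. In: CCS (2023)
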